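\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\F}{\mathscr{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{STFT Phase Retrieval from Discrete Samples\\ without Decay of the Window Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that phaseless sampling of the short-time Fourier transform requires neither decay nor smoothness of the window. For every even or odd window in $L^2(\R^d)$, there is a locally finite set on which the samples of any spectrogram determine the whole spectrogram. For an arbitrary window the same holds once the reflected window is also used. One set serves all Schwartz windows. The proof rests on a new uncertainty principle: for an even or odd window, two spectrograms that agree outside a compact set agree everywhere. For sub-exponential and polynomially decaying windows such as $e^{-|t|^m}$, $0<m\le1$, and $(1+|t|)^{-b}$, $b>1$, we also give explicit uniqueness sets of square-root density.
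\end{abstract}

\section{Introduction}

In ptychography, audio processing and quantum tomography, the available data are the intensities of localized Fourier transforms. The model for such data is the short-time Fourier transform (STFT) of a signal $f\in L^2(\R^d)$ with window $g\in L^2(\R^d)$,
\[
V_gf(x,\omega)=\int_{\R^d}f(t)\overline{g(t-x)}e^{-2\pi i\omega\cdot t}\,dt .
\]
We say that $g$ \emph{does phase retrieval on} $\Lambda\subset\R^{2d}$ if the values of the spectrogram $|V_gf|^2$ on $\Lambda$ determine every $f\in L^2(\R^d)$ up to a unimodular constant.

Information can be lost in two ways. First, the full spectrogram may not determine $f$. This depends on the zeros of $V_gg$; see \cite{DJLT} for recent results. Second, the samples may not determine the full spectrogram. This second loss is our subject. It is a serious one, since no window does phase retrieval on a lattice in $\R^2$ \cite{AW,GL1}.

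Grohs and Liehr \cite{GL2} obtained discrete uniqueness sets, the square-root lattices, for entire windows with Gaussian decay. Sets of finite density were then found for the Gaussian \cite{GLR}, and uniformly discrete sets for Gaussians times polynomials \cite{DGLT}. Guan and Okoudjou \cite{GO} asked how far the decay of the window can be weakened, and studied the condition $|\hat g(\omega)|\le Ce^{-a|\omega|^m}$ with $m>1$. (This condition does not by itself exclude the first kind of loss, since band-limited windows satisfy it.) All of these arguments extend the spectrogram to an entire function. They give nothing for a general Schwartz window, whose spectrograms need not be analytic in any variable.

We prove that no decay is needed. Write $\cR g(t)=g(-t)$. Our results also cover \emph{mixed states}, that is, positive operators of trace one. For a trace class operator $T$ put
\[
S_gT(z)=\langle T\rho(z)g,\rho(z)g\rangle,\qquad \rho(x,\omega)g(t)=e^{2\pi i\omega\cdot(t-x/2)}g(t-x).
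\]
If $T=\langle\cdot,f\rangle f$, then $S_gT=|V_gf|^2$.

\begin{theorem}\label{main}
Let $\cG\subset L^2(\R^d)$ be a countable union of compact sets, for instance a single window. There is a nonincreasing function $\delta:[0,\infty)\to(0,1]$ with the following property. Suppose that $\Lambda\subset\R^{2d}$ satisfies
\begin{equation}\label{mesh}
\dist(z,\Lambda)\le\delta(|z|)\qquad\text{for all sufficiently large }|z|.
\end{equation}
If $g\in\cG$ is even or odd, then for all $f,h\in L^2(\R^d)$ these two conditions are equivalent:
\begin{enumerate}
\item $|V_gf(\lambda)|=|V_gh(\lambda)|$ for every $\lambda\in\Lambda$;
\item $|V_gf(z)|=|V_gh(z)|$ for every $z\in\R^{2d}$.
\end{enumerate}
For arbitrary $g\in\cG$, the equivalence holds when each condition is imposed for both windows $g$ and $\cR g$. The same statements hold for mixed states in place of $f$ and $h$.
\end{theorem}

Locally finite sets satisfying \eqref{mesh} always exist. Hence \emph{an even or odd window does phase retrieval on some locally finite set if and only if it does phase retrieval on $\R^{2d}$.}

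\begin{remark}
By the Kolmogorov--Riesz criterion, we may take for $\cG$ the set of all $g$ such that $\log(2+|\cdot|)\,g$ and $\log(2+|\cdot|)\,\hat g$ lie in $L^2$. So a single locally finite set serves all Schwartz windows, all B-splines, and the indicator of a ball together with its Fourier transform.
\end{remark}

The substitute for analytic continuation is the following uncertainty principle.

\begin{theorem}\label{ucp}
Let $g\in L^2(\R^d)$ and let $T$ be trace class. If $S_gT$ and $S_{\cR g}T$ both have compact support, then both vanish identically. In particular, if $g$ is even or odd and $|V_gf|=|V_gh|$ outside a compact set, then $|V_gf|=|V_gh|$ everywhere.
\end{theorem}

For $h=0$ the last statement follows from the support theorem of Jaming, Janssen and Wilczok \cite{Jam,Jan,Wil}. Quadratic expressions behave differently from a single STFT. For example, $V_{g_1}u\,\overline{V_{g_2}v}$ has compact support whenever $u,g_1$ are compactly supported and $v,g_2$ are band-limited.

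The proof of Theorem~\ref{ucp} is a dichotomy. If $g$ decays exponentially in phase space, then $S_gT$ is analytic. If it does not, we show that the tail of $g$ forces the ambiguity function to oscillate so fast that no function of exponential type can share the resulting zeros. The idea comes from the theory of heavy-tailed distributions, where the tail of a convolution square is, along a subsequence, due to a single large summand. Our weights are modeled on the arguments of Rudin \cite{Ru} and of Foss and Korshunov \cite{FK}.

The function $\delta$ in Theorem~\ref{main} comes from compactness and is not explicit. For mixed states we show that it must depend on the window, and that the reflected window cannot be omitted. For concrete windows, the zeros of the ambiguity function lead to explicit sets.

\begin{theorem}\label{explicit}
For every $s>1$ there is $c>0$ with the following property. Let
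\[
g(t)=\int_{(0,\infty)}e^{-\lambda|t|}\,d\mu(\lambda),\qquad t\in\R,
\]
where $\mu\ne0$ is a finite positive measure, and assume that $|g(t)|+|\hat g(t)|\lesssim(1+|t|)^{-s}$. Then each of the windows $g$ and $\hat g$ does phase retrieval on every $\Lambda\subset\R^2$ with
\begin{equation}\label{sqrtmesh}
\dist(z,\Lambda)\le \frac{c}{1+|z|}\qquad\text{for all } z\in\R^2 .
\end{equation}
\end{theorem}

\begin{remark}
The hypotheses hold for $e^{-a|t|^m}$ with $a>0$, $0<m\le1$ and $s=1+m$. This is the range of exponents left out in \cite{GO}. They also hold for $(1+|t|)^{-b}$ with $b>1$ and $s=\min\{b,2\}$.

For $0<\tau\le\min\{1,c/2\}$, condition \eqref{sqrtmesh} is satisfied by
\[
\Lambda=\{\lambda\in\C:\lambda^2\in\tau^2(\Z+i\Z)\}.
\]
Indeed, given $z$, choose $\lambda\in\Lambda$ with $|z^2-\lambda^2|\le\tau^2$ and $|z-\lambda|\le|z+\lambda|$. Then $|z-\lambda|\le\min\{\tau,\tau^2/|z|\}$. Like a square-root lattice, this set has $O(R^4)$ points in the disc of radius $R$.
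\end{remark}

Section~2 contains two lemmas on zero sets, the facts we need about the STFT, and the oscillation lemma. In Section~3 we prove Theorem~\ref{ucp}, give the two sharpness results, and then prove Theorems~\ref{main} and~\ref{explicit}.

\section{Preliminary}

We write $B(z,r)$ for the closed ball with center $z$ and radius $r$, and $B_r=B(0,r)$. The Lebesgue measure of $X$ is $|X|$.

\subsection{Zeros of Fourier Transforms}

We use two classical theorems.

\begin{known}[{\cite[Chapter III]{Ko}}]\label{logint}
If $\Phi\not\equiv0$ is an entire function of exponential type on $\C$ that is bounded on $\R$, then $\int_\R(1+t^2)^{-1}\log|\Phi(t)|\,dt>-\infty$.
\end{known}

\begin{known}[\cite{BG}]\label{remez}
Let $K\subset\R^n$ be a convex body and let $X\subset K$ have positive measure. Every real polynomial $p$ of degree at most $N$ satisfies
$\sup_K|p|\le(4n|K|/|X|)^N\sup_X|p|$.
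\end{known}

Put $v_n=n^{n/2}|B_1|\ge1$ and $\kappa=1/(96v_n)$. We call a continuous function $F:\R^n\to\R$ \emph{oscillating} if there are $r>0$, numbers $c_k\in\C\setminus\{0\}$, and vectors $\zeta_k,\xi_k\in\R^n$ with $|\xi_k|=|\zeta_k|\to\infty$, such that
\begin{equation}\label{osc}
\frac1{|B_r|}\int_{B_r}\big|F(\zeta_k+y)-\re(c_ke^{\pi i\xi_k\cdot y})\big|^2dy\le\kappa|c_k|^2 .
\end{equation}
Since $\kappa<1/2$, the zero function is not oscillating.

\begin{lemma}\label{zeros}
Let $F$ be oscillating, and let $\Phi$ be the Fourier transform of a compactly supported integrable function on $\R^n$. If $\Phi$ vanishes at every zero of $F$, then $\Phi\equiv0$.
\end{lemma}

\begin{proof}
The real and imaginary parts of $\Phi$ satisfy the same hypotheses, so we may assume that $\Phi$ is real. After multiplying by a constant, there is $\tau>0$ such that $|\partial_\theta^N\Phi|\le\tau^N$ for all unit vectors $\theta$ and all $N\ge0$.

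\emph{Step 1: many zeros on many segments.} Fix a large $k$ and put $R=|\zeta_k|$. Choose orthonormal coordinates $y=(t,y')$ with $\xi_k\cdot y=Rt$. Let $\ell=r/\sqrt n$ and $Q=[0,\ell]^n\subset B_r$, so that $|B_r|=v_n|Q|$. Let $Y$ be the set of $y\in Q$ where the integrand in \eqref{osc} is at least $|c_k|^2/4$. Then
\[
|Y|\le4\kappa v_n|Q|=|Q|/24 .
\]
Let $X$ be the union of those segments $[0,\ell]\times\{y'\}\subset Q$ that meet $Y$ in length at most $\ell/12$. By Markov's inequality, $|X|\ge|Q|/2$.

Such a segment contains $\lfloor\ell R/2\rfloor$ disjoint open intervals of length $2/R$. On each interval, $\re(c_ke^{\pi iRt})$ is at least $|c_k|/2$ on a set of length $2/(3R)$, and at most $-|c_k|/2$ on another such set. If $F(\zeta_k+\cdot)$ has no zero in the interval, then one of these two sets lies in $Y$. This happens for at most $\ell R/8$ intervals. So for large $k$, the function $\Phi(\zeta_k+\cdot)$ has at least $N=\lceil\ell R/4\rceil$ distinct zeros on every segment of $X$.

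\emph{Step 2: smallness on a large ball.} The remainder formula for Lagrange interpolation gives $|\Phi(\zeta_k+y)|\le(\tau r)^N/N!$ for $y\in X$. The Taylor polynomial $p$ of $\Phi(\zeta_k+\cdot)$ of degree $N-1$ satisfies
\[
|\Phi(\zeta_k+y)-p(y)|\le(\tau|y|)^N/N!,\qquad y\in\R^n .
\]
Thus $|p|\le2(\tau r)^N/N!$ on $X$. By Theorem~\ref{remez}, $|p|\le2(8nv_n\tau r)^N/N!$ on $B_r$. Chebyshev's polynomial inequality on lines through the origin gives
\[
\sup_{B_L}|p|\le(2L/r)^N\sup_{B_r}|p|,\qquad L\ge r .
\]
With $C_1=16nv_n\tau$ we obtain
\[
\sup_{B(\zeta_k,L)}|\Phi|\le\frac{3(C_1L)^N}{N!}\le3\Big(\frac{eC_1L}{N}\Big)^N .
\]
Take $L=bR$, where $b=\min\{1,\ \ell/4,\ \ell/(4e^2C_1)\}$ does not depend on $k$. Then, for all large $k$,
\begin{equation}\label{small}
|\Phi|\le3e^{-b|\zeta_k|}\quad\text{on }B(\zeta_k,b|\zeta_k|).
\end{equation}

\emph{Step 3: the logarithmic integral.} Passing to a subsequence, assume that $\zeta_k/|\zeta_k|\to\theta$ and $|\zeta_{k+1}|\ge2|\zeta_k|$. Fix $a\in\R^n$. For large $k$, the ball in \eqref{small} contains $a+t\theta$ whenever $|\zeta_k|\le t\le(1+b/2)|\zeta_k|$. These intervals are disjoint, and each contributes at least a fixed positive amount to
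\[
\int_\R\frac{-\log|\Phi(a+t\theta)|}{1+t^2}\,dt .
\]
The integrand is nonnegative, so the integral diverges. By Theorem~\ref{logint}, $\Phi(a+t\theta)=0$ for all $t$. Since $a$ was arbitrary, $\Phi\equiv0$.
\end{proof}

The next lemma is used only for Theorem~\ref{explicit}. It is a planar version of the Poincar\'e--Wirtinger argument of Kulikov, Nazarov and Sodin \cite{KNS}. See Adve \cite{Ad} for related uniqueness theorems in higher dimensions.

\begin{lemma}\label{poincare}
Let $1<s<2$ and let $\delta:\R^2\to(0,\infty)$ have Lipschitz constant at most $1/100$. Suppose that $u\in H^s(\R^2)$ has a zero in $B(z,\delta(z))$ for every $z$. Then
\[
\|\delta^{-s}u\|_2\le C_s\,\big\||\cdot|^s\hat u\big\|_2 ,
\]
where $C_s$ depends only on $s$.
\end{lemma}

\begin{proof}
For $\Omega\subset\R^2$ put
\[
I(\Omega)=\iint_{\Omega\times \Omega}\frac{|\nabla u(p)-\nabla u(q)|^2}{|p-q|^{2s}}\,dp\,dq .
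\]
By Plancherel's theorem, $I(\R^2)$ is a constant multiple of $\||\cdot|^s\hat u\|_2^2$.

Fix $z$ and let $\Omega_z=B(z,25\delta(z))$. By the fractional Poincar\'e inequality, the embedding $H^s\subset L^\infty$ on a disc, and scaling, there is an affine function $a$ with
\[
\sup_{\Omega_z}|u-a|^2\lesssim\delta(z)^{2s-2}I(\Omega_z).
\]
On $\Omega_z$ we have $\frac34\delta(z)\le\delta\le\frac54\delta(z)$. So $u$ has a zero within $2\delta(z)$ of each of the points $z$, $z+20\delta(z)e_1$ and $z+20\delta(z)e_2$. These three zeros form a uniformly nondegenerate triangle, and the values of $a$ at its vertices control $a(z)$. Hence
\[
\delta(z)^{-2s}|u(z)|^2\lesssim\delta(z)^{-2}I(\Omega_z).
\]
For each $p$, the integral of $\delta(z)^{-2}$ over $\{z:p\in \Omega_z\}$ is bounded by an absolute constant. Integrating in $z$ finishes the proof.
\end{proof}

\subsection{Oscillation of the Ambiguity Function}

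The following standard facts can be found in \cite{Gr,We}. For $z=(x,\omega)$ and $z'=(x',\omega')$ put $[z,z']=\omega\cdot x'-\omega'\cdot x$. Then $\rho(z)^*=\rho(-z)$ and
\begin{equation}\label{comm}
\rho(z)\rho(z')=e^{\pi i[z,z']}\rho(z+z').
\end{equation}
The ambiguity function is
\[
A(u,v)(z)=\langle u,\rho(z)v\rangle=\int_{\R^d} u(t+x/2)\overline{v(t-x/2)}e^{-2\pi i\omega\cdot t}\,dt .
\]
We write $A_u=A(u,u)$ and $P(u,v)=|A(u,v)|^2=|V_vu|^2$. We have
\[
\int P(u,v)=\|u\|_2^2\|v\|_2^2,\qquad A(v,u)(z)=\overline{A(u,v)(-z)},\qquad A_{\cR u}=\overline{A_u}.
\]

Let $\F D(\zeta)=\int D(z)e^{2\pi i[z,\zeta]}dz$. This is the Fourier transform composed with a rotation. For trace class $T$, the function $A_T(\zeta)=\tr(T\rho(-\zeta))$ is bounded, continuous and square integrable, and it determines $T$. The function $S_gT$ is continuous and integrable, and
\begin{equation}\label{fourier}
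\F(S_gT)=A_T\,\overline{A_g},\qquad \F(S_{\cR g}T)=A_T\,A_g .
\end{equation}
In particular, if $A_g\neq0$ on a dense set, then $S_gT$ determines $T$.

Let $\varphi(t)=2^{d/4}e^{-\pi|t|^2}$. By \eqref{fourier} we have $\F P(u,v)=A_u\overline{A_v}$, and therefore
\begin{equation}\label{conv}
P(u,v)*P(\varphi,\varphi)=P(u,\varphi)*P(\varphi,v).
\end{equation}
We say that $q\ge0$ \emph{has an exponential moment} if $\int e^{\varepsilon|z|}q(z)\,dz<\infty$ for some $\varepsilon>0$. Let $\cE$ be the set of $u\in L^2(\R^d)$ for which $P(u,\varphi)$ has an exponential moment. This is a linear space that contains $\varphi$ and is invariant under every $\rho(y)$, so it is dense in $L^2$. By \eqref{conv}, $|A_u|^2$ has an exponential moment for every $u\in\cE$.

The next lemma is the key step of the paper.

\begin{lemma}\label{heavy}
If $g\in L^2(\R^d)\setminus\cE$, then $\re A_g$ or $\im A_g$ is oscillating on $\R^{2d}$.
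\end{lemma}

\begin{proof}
Assume $\|g\|_2=1$. Write $g=g_0+g_1$, where $g_0\in\cE$, $\|g_0\|_2=1$, and $\eta=\|g_1\|_2$ satisfies $20\eta^2<\kappa$. Then $g_1\notin\cE$, so $\eta>0$. Put $\psi_y=\rho(y)g_0-g_0$, and choose $r>0$ such that $\|\psi_y\|_2\le\eta$ for $y\in B_r$.

\emph{Step 1: the main term.} Let $G=A(g_1,g_0)$. Then
\[
A_g(\zeta)=G(\zeta)+\overline{G(-\zeta)}+A_{g_0}(\zeta)+A_{g_1}(\zeta).
\]
By \eqref{comm},
\[
G(\zeta+y)=e^{\pi i[\zeta,y]}\big(G(\zeta)+A(g_1,\psi_y)(\zeta)\big).
\]
Using this also for $(-\zeta,-y)$, we get
\begin{equation}\label{expansion}
A_g(\zeta+y)=G(\zeta)e^{\pi i[\zeta,y]}+\overline{G(-\zeta)}e^{-\pi i[\zeta,y]}+E(\zeta,y),
\end{equation}
where
\begin{equation}\label{error}
\tfrac14|E(\zeta,y)|^2\le|A_{g_0}(\zeta+y)|^2+|A_{g_1}(\zeta+y)|^2+P(g_1,\psi_y)(\zeta)+P(g_1,\psi_{-y})(-\zeta).
\end{equation}
We must find arbitrarily large $\zeta$ at which $E$ is small compared with $G$.

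\emph{Step 2: the weight.} For $\varepsilon>0$ and $M\ge0$ let
\[
W(\zeta)=e^{\varepsilon\min\{|\zeta|,M\}}.
\]
The integral $\int WP(g_1,\varphi)$ is continuous in $M$ and equals $\eta^2$ at $M=0$. It tends to infinity with $M$, because $g_1\notin\cE$. So we can choose $M=M(\varepsilon)$ such that
\begin{equation}\label{normal}
\int WP(g_1,\varphi)=2\eta^2 .
\end{equation}
The weight $W$ is even, and
\[
W(a+b)\le W(a)W(b),\qquad e^{-\varepsilon|b|}W(a)\le W(a+b)\le e^{\varepsilon|b|}W(a).
\]
Suppose that $p\ge0$ is integrable and $q\ge0$ has an exponential moment. The second pair of inequalities shows that
\begin{equation}\label{blur}
\int W\,(p*q)=\Big(\int q+o(1)\Big)\int Wp\qquad(\varepsilon\to0).
\end{equation}
The $o(1)$ is uniform in $p$. It is also uniform over $q=P(\varphi,\psi_y)$, $y\in B_r$, since these functions have a uniformly bounded exponential moment. Below, every $o(1)$ refers to $\varepsilon\to0$ and is uniform in $y\in B_r$.

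Put $w=W-1\ge0$, and let $\psi$ be $g_0$ or $\psi_y$. Integrate \eqref{conv}, with $u=g_1$ and $v=\psi$, against $W$. By \eqref{normal} and \eqref{blur},
\[
\int WP(g_1,\psi)=2\eta^2\|\psi\|_2^2+o(1).
\]
Subtracting the total mass of $P(g_1,\psi)$ gives
\begin{equation}\label{one}
\int w|G|^2=\eta^2+o(1),\qquad\int wP(g_1,\psi_y)\le\eta^4+o(1).
\end{equation}

Next take $u=v=g_1$ in \eqref{conv}. Since $W$ is even and submultiplicative, the integral of the right side against $W$ is at most $(2\eta^2)^2$. By \eqref{blur}, $\int W|A_{g_1}|^2\le4\eta^4+o(1)$. Hence
\begin{equation}\label{two}
\int w(\zeta)|A_{g_1}(\zeta+y)|^2d\zeta\le3\eta^4+o(1).
\end{equation}
Finally, $|A_{g_0}|^2$ has an exponential moment, so
\begin{equation}\label{zero}
\int w(\zeta)|A_{g_0}(\zeta+y)|^2d\zeta\le\int\big(e^{\varepsilon(|\zeta|+r)}-1\big)|A_{g_0}(\zeta)|^2d\zeta=o(1).
\end{equation}

\emph{Step 3: choice of the points.} Let $J(\zeta)=|B_r|^{-1}\int_{B_r}|E(\zeta,y)|^2dy$. By \eqref{error} and \eqref{one}--\eqref{zero},
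\[
\int wJ\le20\eta^4+o(1).
\]
Fix $k\ge1$. On $B_k$ we have $w\le e^{\varepsilon k}-1=o(1)$. Therefore
\[
\int_{|\zeta|>k}w\,\big(\kappa|G|^2-J\big)\ge\kappa\eta^2-20\eta^4-o(1),
\]
which is positive for small $\varepsilon$. So there is $\zeta_k$ with $|\zeta_k|>k$ and $J(\zeta_k)<\kappa|G(\zeta_k)|^2$.

At $\zeta=\zeta_k$, the real and imaginary parts of the main term in \eqref{expansion} both have the form $\re(ce^{\pi i[\zeta_k,y]})$, with
\[
c=G(\zeta_k)+G(-\zeta_k)\qquad\text{and}\qquad c=-i\big(G(\zeta_k)-G(-\zeta_k)\big),
\]
respectively. One of these two numbers has modulus at least $|G(\zeta_k)|>0$, and the same alternative occurs for infinitely many $k$. The linear form $y\mapsto[\zeta_k,y]$ has norm $|\zeta_k|$. This proves \eqref{osc} along a subsequence.
\end{proof}

For the sharpness results we need to produce operators with a prescribed spectrogram.

\begin{lemma}\label{trace}
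Let $d=1$, and let $a\in C^2(\R^2)$ satisfy $\|a\|_*:=\sum_{|\alpha|+|\beta|\le2}\|\zeta^\alpha\partial^\beta a\|_2<\infty$. Then $\rho(a)=\int a(\zeta)\rho(\zeta)\,d\zeta$ has trace norm at most $C\|a\|_*$, and
\[
\F(S_g\rho(a))=a\,\overline{A_g}\qquad\text{for all }g\in L^2(\R).
\]
Translating or modulating $a$ does not change the trace norm of $\rho(a)$.
\end{lemma}

\begin{proof}
The kernel of $\rho(a)$ is $K(t,t')=\int a(t-t',\omega)e^{\pi i\omega(t+t')}d\omega$. The norm $\|\cdot\|_*$ is preserved, up to constants, by partial Fourier transforms and invertible linear changes of variables. So $H\rho(a)$ has Hilbert--Schmidt norm at most $C\|a\|_*$, where $H=t^2-d^2/dt^2$. Since $H^{-1}$ is Hilbert--Schmidt, the trace norm bound follows.

By \eqref{comm}, $\langle\rho(\zeta)\rho(z)g,\rho(z)g\rangle=e^{-2\pi i[z,\zeta]}\overline{A_g(\zeta)}$, which gives the formula. Also by \eqref{comm}, translating and modulating $a$ replaces $\rho(a)$ by a unimodular multiple of $\rho(p)\rho(a)\rho(q)$ for suitable $p,q$.
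\end{proof}

\begin{remark}\label{states}
Suppose that $D=S_gT\not\equiv0$ and $\int D=0$. Then $\tr T=0$ by \eqref{fourier}. A nonzero self-adjoint operator of trace zero is a multiple of the difference of two distinct mixed states. Applying this to $T+T^*$ or $i(T-T^*)$, we find two distinct mixed states whose spectrograms agree at every zero of $D$.
\end{remark}

\section{Main Result}

We begin with the uncertainty principle.

\begin{proof}[Proof of Theorem~\ref{ucp}]
By \eqref{fourier}, $\Phi_1=A_T\overline{A_g}$ and $\Phi_2=A_TA_g$ are Fourier transforms of compactly supported functions. In particular, they are real analytic. Since $|\Phi_1|=|\Phi_2|$, it suffices to show that $\Phi_1\equiv0$.

Suppose that $g\in\cE$. Then $|\Phi_1|^2\lesssim|A_g|^2$ has an exponential moment, so $S_gT$ is real analytic. Having compact support, it vanishes.

Suppose that $g\notin\cE$. By Lemma~\ref{heavy}, one of $\re A_g$ and $\im A_g$ is oscillating. Call it $F$. The product $A_TF$ equals $(\Phi_1+\Phi_2)/2$ or $(\Phi_2-\Phi_1)/(2i)$, and it vanishes at every zero of $F$. By Lemma~\ref{zeros}, $A_TF\equiv0$. So $A_T$ vanishes on the nonempty open set $\{F\ne0\}$. Then $\Phi_1$ vanishes there as well, and hence everywhere.

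For the last assertion of the theorem, take $T=\langle\cdot,f\rangle f-\langle\cdot,h\rangle h$, and note that $S_{\cR g}T=S_gT$ when $\cR g=\pm g$.
\end{proof}

The next proposition shows that, for mixed states, the reflected window cannot be omitted from Theorems~\ref{main} and~\ref{ucp}. Without it, one may have to sample on a dense set. One-sided windows are a known source of ambiguity functions without zeros \cite{GJM}.

\begin{proposition}\label{asym}
Let $g(t)=(1+t)^{-2}$ for $t\ge0$ and $g(t)=0$ for $t<0$. Then $S_gT$ determines every trace class operator $T$. However, for every nonempty open set $O\subset\R^2$ there are distinct mixed states $T_1,T_2$ with $S_gT_1=S_gT_2$ outside $O$.
\end{proposition}

\begin{proof}
We have $A_g(x,\omega)=e^{-\pi i|x|\omega}L(|x|,\omega)$, where for $x\ge0$
\[
L(x,\omega)=\int_0^\infty k_x(t)e^{-2\pi i\omega t}dt,\qquad k_x(t)=(1+t)^{-2}(1+t+x)^{-2}.
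\]
The derivatives of $L$ up to order two are bounded and continuous. The function $k_x''$ is positive, and $k_x''\gtrsim(1+x)^{-2}$ on $[0,1]$. Two integrations by parts give
\[
\re L(x,\omega)=\int_0^\infty k_x''(t)\,\frac{1-\cos2\pi\omega t}{(2\pi\omega)^2}\,dt\gtrsim\frac1{(1+x)^2(1+\omega^2)} .
\]
So $A_g$ has no zeros, which proves the first claim. Moreover, $1/\overline{A_g}$ is $C^2$ on each closed half-plane $\pm x\ge0$, with polynomially bounded derivatives.

Take $0\ne\psi\in C_c^\infty(O)$ and let $D=\partial_\omega^3\psi$. Then $\F D$ is $x^3$ times a Schwartz function. Hence $a=\F D/\overline{A_g}$ is $C^2$ on $\R^2$ and $\|a\|_*<\infty$. Lemma~\ref{trace} gives $D=S_g\rho(a)$, and Remark~\ref{states} applies.
\end{proof}

Our second sharpness result shows that, for mixed states, no single function $\delta$ works for all even windows in $L^2$.

\begin{proposition}\label{nouniversal}
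For every locally finite $\Lambda\subset\R^2$ there is an even $g\in L^2(\R)$ such that $S_gT$ determines every trace class operator $T$, while two distinct mixed states have the same spectrogram on $\Lambda$.
\end{proposition}

\begin{proof}
Fix an even $\chi\in C_c^\infty(-\frac14,\frac14)$ with $\|\chi\|_2=1$, and $0<r<\frac12$ such that $A_\chi\ge\frac12$ on $B_r$. Choose a Schwartz function $\Theta$ such that $\theta=\F\Theta$ is supported in $B_r$ and the translates of $\theta^2$ along some lattice sum to $1$. An \emph{atom with frequency} $\beta\in\R^2$ is a function
\[
\alpha(z)=e^{-2\pi i[z,\beta]}\Theta(z-p),\qquad p\in\R^2 .
\]

\emph{Step 1: a lacunary series that vanishes on $\Lambda$.} For a function $u$ defined on $\Lambda$ let
\[
N(u)=\inf\Big\{\sum_j|c_j|^{1/2}:\ u=\sum_jc_j\alpha_j\text{ on }\Lambda,\ \alpha_j\text{ atoms}\Big\}.
\]
Then $N$ is subadditive and invariant under modulations. Also $N(cu)=|c|^{1/2}N(u)$ and $\sup_\Lambda|u|\lesssim N(u)^2$. If $u$ is a Schwartz function, expand $\theta(\cdot-\beta)\F u$ in a Fourier series for each lattice point $\beta$. This writes $u$ as a series of atoms with rapidly decaying coefficients. So $N$ is finite and continuous on the Schwartz space.

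We claim that every atom $\alpha$ satisfies
\begin{equation}\label{recur}
\liminf_{b\to+\infty}N\big((1-e^{-2\pi ib\omega})\alpha\big)=0 .
\end{equation}
By continuity and modulation invariance, it suffices to prove this for $\psi\in C_c^\infty$ in place of $\alpha$. The support of $\psi$ contains finitely many points of $\Lambda$, and $N$ is finite on the indicator of each of them. By Dirichlet's approximation theorem, $e^{-2\pi ib\omega}\to1$ at all these points along a sequence $b\to+\infty$. This proves \eqref{recur}. Note that $e^{-2\pi ib\omega}\alpha$ is an atom with frequency $\beta+(b,0)$.

We now build a series $\sum_kc_k\alpha_k$ with $c_k\ne0$, whose frequencies $\beta_k=(x_k,\omega_k)$ satisfy
\begin{equation}\label{lac}
x_{k+1}\ge4x_k,\qquad x_k\ge10+|\omega_k|+1/|c_k| .
\end{equation}
Start with one such atom and $c_1=1$. Suppose that the finite sum $u$ built after $j\ge0$ stages satisfies $N(u)<2^{1-j}$. Write $-u$ on $\Lambda$ as a series of atoms with $\sum|c|^{1/2}<2^{1-j}$, and keep a long finite part of this series. Using \eqref{recur}, move the frequencies of the kept atoms one after another so that \eqref{lac} holds, and append these terms to $u$. The errors from truncating and from moving are as small as we like, so we can arrange that the new sum has $N<2^{-j}$.

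In the limit, $\sum_k|c_k|^{1/2}<\infty$ and $D=\sum_kc_k\alpha_k$ vanishes on $\Lambda$. The balls $B(\beta_k,r)$ are disjoint and omit the origin. Hence $D\not\equiv0$ and $\int D=0$.

\emph{Step 2: the window.} For $t>0$ put
\[
\gamma=\sum_k|c_k|^{1/4}\big(\rho(\beta_k/2)\chi+\rho(-\beta_k/2)\chi\big),\qquad g=\gamma+t\varphi .
\]
The summands of $\gamma$ have disjoint supports, so $g$ is an even function in $L^2$. For $y\in B_r$, condition \eqref{lac} shows that only the two summands with index $k$ interact in $A_\gamma(\beta_k+y)$. By \eqref{comm},
\[
A_\gamma(\beta_k+y)=|c_k|^{1/2}A_\chi(y).
\]
We have $A_g-A_\gamma=2t\re A(\gamma,\varphi)+t^2A_\varphi$, and the support of $\gamma$ has distance at least $x_k/4$ from $[x_k-r,x_k+r]$. So for $t\le1$, the $C^2$ norm of $A_g-A_\gamma$ on $B(\beta_k,r)$ is at most
\[
Ct\,(1+|\beta_k|)^2e^{-x_k^2/10}\le C't\,|c_k|^{1/2}.
\]
Thus for small $t$, the functions $|c_k|^{-1/2}A_g(\beta_k+\cdot)$ are bounded in $C^2(B_r)$ and at least $\frac14$ on $B_r$, uniformly in $k$.

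Let $a_k=c_k\F\alpha_k/A_g$ on $B(\beta_k,r)$, and $a_k=0$ elsewhere. By Lemma~\ref{trace}, $\rho(a_k)$ has trace norm $O(|c_k|^{1/2})$. So $T=\sum_k\rho(a_k)$ is trace class and $S_gT=D$. Remark~\ref{states} gives the two states.

Finally, for each $\zeta$ the value $A_g(\zeta)$ is a quadratic polynomial in $t$ with leading coefficient $A_\varphi(\zeta)\ne0$. By avoiding countably many $t$, we ensure that $A_g\ne0$ on $\mathbb{Q}^2$. Then $S_g$ is injective on the trace class.
\end{proof}

We turn to the two sampling theorems.

\begin{proof}[Proof of Theorem~\ref{main}]
Write $\cG=\bigcup_{j\ge1}\cG_j$ with increasing compact sets $\cG_j$. Let $\mathcal T$ be the closed unit ball of the trace class, with its weak-$*$ topology as the dual of the compact operators. Then $\mathcal T$ is compact. Put
\[
m(T,g,z)=|S_gT(z)|+|S_{\cR g}T(z)|.
\]
For fixed $u$, the map $T\mapsto\langle Tu,u\rangle$ is weak-$*$ continuous. For $T\in\mathcal T$ we also have
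\[
|\langle Tu,u\rangle-\langle Tv,v\rangle|\le(\|u\|_2+\|v\|_2)\|u-v\|_2 .
\]
So $m$ is jointly continuous on $\mathcal T\times L^2\times\R^{2d}$, and the sets
\[
K_j=\Big\{(T,g)\in\mathcal T\times\cG_j:\ \max_{|z|\le j}m(T,g,z)\ge1/j\Big\}
\]
are compact.

By Theorem~\ref{ucp}, for each $(T,g)\in K_j$ there is $z$ with $|z|>j$ and $m(T,g,z)>0$. Positivity persists on a neighborhood of $(T,g,z)$. By compactness, there are a finite set $Z_j\subset\{|z|>j\}$ and a number $\delta_j>0$ such that, for every $(T,g)\in K_j$,
\begin{equation}\label{detect}
m(T,g,\cdot)>0\ \text{ on }B(z,2\delta_j)\ \text{ for some }z\in Z_j .
\end{equation}
Define $\delta(R)=\min\big(\{1\}\cup\{\delta_j:1\le j\le R\}\big)$.

Let $\Lambda$ satisfy \eqref{mesh}, and let $(T,g)\in\mathcal T\times\cG$ with $m(T,g,\cdot)\not\equiv0$. Then $(T,g)\in K_j$ for all large $j$. For large $j$, every $z\in Z_j$ also satisfies
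\[
\dist(z,\Lambda)\le\delta(|z|)\le\delta_j .
\]
By \eqref{detect}, $m(T,g,\lambda)>0$ for some $\lambda\in\Lambda$.

By scaling, we have shown the following for every trace class $T$ and every $g\in\cG$: if $S_gT$ and $S_{\cR g}T$ vanish on $\Lambda$, then they vanish everywhere. Apply this to $T=\langle\cdot,f\rangle f-\langle\cdot,h\rangle h$, or to the difference of two mixed states. For even or odd $g$ the two functions coincide. This proves $(1)\Rightarrow(2)$ in all cases, and the converse is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{explicit}]
We may assume $1<s<2$. Since $A(\hat f,\hat g)(x,\omega)=A(f,g)(-\omega,x)$ and \eqref{sqrtmesh} is invariant under rotations, it suffices to treat $g$. Put $k_x(t)=g(t+x/2)g(t-x/2)$, so that
\[
A_g(x,\omega)=\int_\R k_x(t)\cos(2\pi\omega t)\,dt .
\]

\emph{Step 1: the zeros of $A_g$.} We claim that
\begin{equation}\label{sign}
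(-1)^jA_g(x,\omega)\ge0\qquad\text{whenever }x\omega=j\in\Z .
\end{equation}
This is clear for $\omega=0$. For $\omega\ne0$, cut $\R$ at the points of $x/2+\omega^{-1}\Z$, which include both $x/2$ and $-x/2$. By H\"older's inequality, $\log g$ is convex on each of $(-\infty,0]$ and $[0,\infty)$. So $k_x$ is convex on each of the resulting intervals. Moreover,
\[
\cos(2\pi\omega t)=(-1)^j\cos\big(2\pi\omega(t-x/2)\big).
\]
Now \eqref{sign} follows, because every convex $q$ satisfies
\[
\int_0^1q(u)\cos2\pi u\,du=\int_0^{1/4}\big(q(u)-q(\tfrac12-u)-q(\tfrac12+u)+q(1-u)\big)\cos2\pi u\,du\ge0 .
\]

Let $\zeta=(x,\omega)\ne0$. Move the coordinate of smaller modulus over a distance $2/\max\{|x|,|\omega|\}$. Then $x\omega$ passes through two consecutive integers. By \eqref{sign}, $A_g$ has a zero within $3/|\zeta|$ of $\zeta$. It follows that $A_g$ also has a zero within distance $4$ of every point. Hence it has a zero in each ball $B(\zeta,\delta_0(\zeta))$, where
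\[
\delta_0(\zeta)=\frac{2500}{500+|\zeta|}.
\]
This function has Lipschitz constant $1/100$.

\emph{Step 2: the samples determine the spectrogram.} Suppose that $D=|V_gf|^2-|V_gh|^2$ vanishes on $\Lambda$, and let
\[
\Phi=\F D=(A_f-A_h)A_g .
\]
The decay of $g$ gives $|A_g(x,\omega)|\lesssim(1+|x|)^{-s}$, and the decay of $\hat g$ gives the same bound in $\omega$. Since $A_f-A_h\in L^2$, it follows that $|\cdot|^s\Phi\in L^2$. Thus $D\in H^s$. If $c\le1/100$, then Lemma~\ref{poincare} with $\delta(z)=c/(1+|z|)$ yields
\[
\|(1+|\cdot|)^sD\|_2\le C_sc^s\,\||\cdot|^s\Phi\|_2<\infty .
\]
So $\Phi\in H^s$. As $\Phi$ vanishes at the zeros of $A_g$, Lemma~\ref{poincare} with $\delta_0$ yields
\[
\||\cdot|^s\Phi\|_2\le2500^sC_s\,\||\cdot|^sD\|_2 .
\]
If $C_s^2(2500c)^s<1$, these two inequalities force $D=0$.

\emph{Step 3: the spectrogram determines the signal.} For $\omega\ne0$,
\[
A_g(x,\omega)=\int_{-|x|/2}^{|x|/2}k_x(t)\cos(2\pi\omega t)\,dt+2\re\Big(e^{\pi i|x|\omega}\iint\frac{e^{-\lambda|x|}\,d\mu(\lambda)\,d\mu(\lambda')}{\lambda+\lambda'-2\pi i\omega}\Big).
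\]
For fixed $x$, this function is real analytic on each of the half-lines $\omega>0$ and $\omega<0$. It is positive near $\omega=0$, because $A_g(x,0)>0$. So $A_g\ne0$ on a dense set. Since $\Phi=0$, we get $A_f=A_h$. Therefore $f=e^{i\alpha}h$ for some $\alpha\in\R$.
\end{proof}

\begin{remark}
Suppose that $e^{\varepsilon|\cdot|}g\in L^2$ or $e^{\varepsilon|\cdot|}\hat g\in L^2$ for some $\varepsilon>0$, as for the windows in \cite{GO}. Then $S_gT$ is real analytic in $\omega$ or in $x$, so it cannot have compact support unless it vanishes. The proof of Theorem~\ref{main} then works with $m=|S_gT|$, and the reflected window is not needed.

Propositions~\ref{asym} and~\ref{nouniversal} concern mixed states only. For signals $f,h\in L^2$, we do not know whether the reflected window can always be omitted, or whether one locally finite set serves all even windows in $L^2$.
\end{remark}

\end{document}
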